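\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{proposition}{Proposition}
\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}

\title{A Square-Root Proof of the First LP Bound\\on the Rate of Binary Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The first linear programming bound says that binary codes of relative
distance $\delta\le 1/2$ have asymptotic rate at most
$H(1/2-\sqrt{\delta(1-\delta)})$.
We give a short proof that uses only the spectral theorem, Cauchy--Schwarz
and the weak law of large numbers.
It follows the plan of a recent argument of Alrabiah and Guruswami, and
replaces the quantum information theory at its center by one trace inequality.
\end{abstract}

\section{Introduction}

Write $|x|$ for the Hamming weight of $x\in\cube{n}$. A nonempty set
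$C\subseteq\cube{n}$, linear or not, is a binary code of distance at least $d$
if $|x+y|\ge d$ for all distinct $x,y\in C$. Let $A(n,d)$ be the maximum size
of such a code. The \emph{rate vs.\ distance problem} is to determine
\[
    \mathcal{R}(\delta)\coloneqq
    \limsup_{n\to\infty}\frac1n\log_2 A(n,\lfloor\delta n\rfloor).
\]
Gilbert \cite{gilbert} and Varshamov \cite{varshamov} showed that
$\mathcal{R}(\delta)\ge 1-H(\delta)$ for $\delta\le 1/2$, with $H$ the binary
entropy function. In the other direction, McEliece, Rodemich, Rumsey and Welch
\cite{mrrw} obtained two bounds from Delsarte's linear program (LP)
\cite{delsarte}. The first of them reads
\begin{equation}
    \mathcal{R}(\delta)\le H\bigl(1/2-\sqrt{\delta(1-\delta)}\bigr),
    \qquad 0\le\delta\le 1/2.
    \label{eq:first_lp}
\end{equation}
These bounds stood until 2026, when they were improved in \cite{openai,ag}.

The classical proofs of \eqref{eq:first_lp}, including the elementary one of
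Linial and Loyfer \cite{ll}, combine harmonic analysis on the cube with an
asymptotic estimate of a Krawtchouk root, an eigenvalue, or a number of walks.
Alrabiah and Guruswami \cite{ag} avoid such estimates by means of general
theorems on quantum measurements and channels.

This note proves \eqref{eq:first_lp} with neither set of tools. As in
Plotkin's bound \cite{plotkin}, we count the average distance between code
words one coordinate at a time. The average is weighted, and the weights,
which come from \cite{ag}, are the squared entries of a matrix square root.
Our contribution is a proof, in a few lines, that each coordinate adds little
to this average.

\section{Preliminaries}

All matrices below are real. For symmetric $X,Y$ we write $X\succeq Y$ if
$X-Y$ is positive semidefinite. By the spectral theorem, every $G\succeq0$
has a square root $\sqrt G\succeq 0$. We need two textbook facts about
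matrices $X,Y\succeq 0$:
\begin{gather}
    \tr(XY)\ge 0, \label{eq:trace}\\
    X^2\succeq Y^2\quad\Longrightarrow\quad X\succeq Y. \label{eq:monotone}
\end{gather}
For \eqref{eq:trace}, compute the trace in an orthonormal eigenbasis of $Y$.
If \eqref{eq:monotone} failed, $Y-X$ would have a unit eigenvector $v$ with
eigenvalue $\lambda>0$, and then
\[
    \|Yv\|^2=\|Xv+\lambda v\|^2
    =\|Xv\|^2+2\lambda\langle v,Xv\rangle+\lambda^2>\|Xv\|^2,
\]
contrary to $X^2\succeq Y^2$.

\section{Upper Bound on $|C|$ through a Trace}
\label{section:trace}

In this section we attach a matrix to a code, and show that the code is small
if the normalized trace of this matrix is large.

Fix $0<p<1/2$, and let $\mu(z)\coloneqq p^{|z|}(1-p)^{n-|z|}$ be the
$p$-biased probability measure on $\cube{n}$. Let $C\subseteq\cube{n}$ be a
code with $N$ words. For $z\in\cube{n}$, let $\chi_z\in\R^C$ be the vector
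with entries $\chi_z(x)=(-1)^{\sum_i x_iz_i}$. Define two matrices, with rows
and columns indexed by $C$:
\[
    G\coloneqq\sum_{z\in\cube{n}}\mu(z)\,\chi_z\chi_z^{\mathsf T},
    \qquad M\coloneqq\sqrt G.
\]
The diagonal entries of $G=M^2$ equal $1$, so
\begin{equation}
    \sum_{y\in C}M(x,y)^2=1\qquad\text{for every }x\in C.
    \label{eq:rows}
\end{equation}

\begin{proposition}\label{prop:upper}
    For every $B\subseteq\cube{n}$,
    \[
        \frac{\tr M}{N}\le\sqrt{\frac{|B|}{N}}+\sqrt{1-\mu(B)}.
    \]
\end{proposition}
\begin{proof}
Take an orthonormal basis $u_1,\dots,u_N$ of $\R^C$ whose first $k\le|B|$
vectors have the same span as $\{\chi_z:z\in B\}$. We have
$\|Mu_j\|^2=\sum_z\mu(z)\langle u_j,\chi_z\rangle^2$, and for $j>k$ the terms
with $z\in B$ vanish. Since $\sum_j\langle u_j,\chi_z\rangle^2=\|\chi_z\|^2=N$,
\[
    \sum_{j\le k}\|Mu_j\|^2\le N,\qquad
    \sum_{j>k}\|Mu_j\|^2\le(1-\mu(B))N.
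\]
Cauchy--Schwarz, applied to each of the two ranges of $j$, gives
\[
    \tr M=\sum_j\langle u_j,Mu_j\rangle\le\sum_j\|Mu_j\|
    \le\sqrt{|B|N}+N\sqrt{1-\mu(B)}.\qedhere
\]
\end{proof}

\section{The Proof}

It remains to show that a large distance forces a large trace.
Let $0<\alpha<1/2$, and take $p\coloneqq 1/2-\sqrt{\alpha(1-\alpha)}$ in
Section \ref{section:trace}. Put $a\coloneqq\sqrt{1-p}$ and
$b\coloneqq\sqrt p$. Since $p(1-p)=(1/2-\alpha)^2$,
\[
    a^2+b^2=1,\qquad 2ab=1-2\alpha.
\]

\begin{proposition}\label{prop:lower}
    If $C$ has distance at least $d\ge1$, then for this choice of $p$,
    \[
        \frac{\tr M}{N}\ge 1-\frac{\alpha n}{d}.
    \]
\end{proposition}
\begin{proof}
Fix a coordinate $i$. Let $D$ be the diagonal matrix with
$D(x,x)=(-1)^{x_i}$, and let $M'\coloneqq DMD\succeq0$. Note that
$D\chi_z=\chi_{z+e_i}$, where $e_i$ is the $i$-th unit vector of $\cube{n}$.
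Flipping one bit multiplies $\mu$ by at most $a^2/b^2$, so
\[
    (bM')^2=b^2DGD=\sum_z b^2\mu(z+e_i)\,\chi_z\chi_z^{\mathsf T}
    \preceq a^2G=(aM)^2.
\]
By \eqref{eq:monotone}, $aM-bM'\succeq0$. Conjugating by $D$, also
$aM'-bM\succeq0$. As $\tr(M^2)=\tr(M'^2)=N$, fact \eqref{eq:trace} yields
\begin{equation}
    0\le\tr\bigl((aM-bM')(aM'-bM)\bigr)=\tr(MM')-(1-2\alpha)N.
    \label{eq:key}
\end{equation}
The matrix $M'$ is $M$ with the entries where $x_i\ne y_i$ negated. Hence
$\tr(MM')=N-2\sum_{x_i\ne y_i}M(x,y)^2$, and \eqref{eq:key} says that
\begin{equation}
    \sum_{x,y\in C:\ x_i\ne y_i}M(x,y)^2\le\alpha N.
    \label{eq:coordinate}
\end{equation}
Now sum over $i$. Every pair $x\ne y$ is counted at least $d$ times, so by
\eqref{eq:rows},
\[
    \alpha nN\ge d\sum_{x\ne y}M(x,y)^2
    =d\sum_{x}\bigl(1-M(x,x)^2\bigr)\ge d\,(N-\tr M).
\]
The last step uses $0\le M(x,x)\le1$, which follows from $M\succeq0$ and
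\eqref{eq:rows}.
\end{proof}

We can now deduce \eqref{eq:first_lp}. It is trivial for $\delta=0$, so fix
$0<\alpha<\delta\le1/2$ and $\varepsilon>0$. Let $d=\lfloor\delta n\rfloor$
and
\[
    B\coloneqq\{z\in\cube{n}:\mu(z)\ge2^{-n(H(p)+\varepsilon)}\}.
\]
Then $|B|\le2^{n(H(p)+\varepsilon)}$, because $\mu(B)\le1$. For $z$ drawn from
$\mu$, the quantity $-\log_2\mu(z)$ is a sum of $n$ i.i.d.\ variables of mean
$H(p)$, so $\mu(B)\to1$ by the weak law of large numbers. For a code of size
$A(n,d)$ and distance at least $d$, the two propositions give
\[
    \sqrt{\frac{|B|}{A(n,d)}}\ \ge\ 1-\frac{\alpha n}{d}-\sqrt{1-\mu(B)}
    \ \xrightarrow[n\to\infty]{}\ 1-\frac{\alpha}{\delta}\ >\ 0.
\]
Thus $A(n,d)=O(|B|)$, and
$\mathcal{R}(\delta)\le H\bigl(1/2-\sqrt{\alpha(1-\alpha)}\bigr)+\varepsilon$.
Letting $\varepsilon\to0$ and $\alpha\to\delta$ proves
\eqref{eq:first_lp}. \qed

\section{Related Work}

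The closest work is that of Alrabiah and Guruswami \cite{ag}; see also Barg's
exposition \cite{barg}. In their terms, $G(x,y)=(1-2p)^{|x+y|}$ is the Gram
matrix of the outputs of a pure-state channel, and $M(x,y)^2$ is the
probability that the pretty good measurement decodes $x$ as $y$. The choice of
these weights, the bit error bound \eqref{eq:coordinate}, and the plan of
summing it over $i$ and comparing with a strong converse are theirs.
Proposition \ref{prop:upper} is an elementary case of the strong converse for
quantum channels \cite{winter,on}, proved by the usual typical subspace
argument. Typical subspaces and square roots of Gram matrices already appear
together in \cite{hjsww}.

What is new, to the best of our knowledge, is the proof of
\eqref{eq:coordinate}. For general codes, \cite{ag} derives it from three
properties of the pretty good measurement: closure under coarse-graining, a
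data processing inequality, and the fact that the uniform prior is the worst
one. Here \eqref{eq:key} replaces all three, and its only input is that $\mu$
changes by a bounded factor along each edge of the cube. The two devices
behind it are old. Fact \eqref{eq:monotone} goes back to L\"owner
\cite{lowner}, and multiplying two one-sided bounds is the standard way to
prove a reverse Cauchy--Schwarz inequality \cite{dm}.

In the classical proofs, the expression $\sqrt{\delta(1-\delta)}$ comes out of
a separate asymptotic analysis. In \cite{mrrw} this concerns the first root of
a Krawtchouk polynomial. In \cite{ft,bn,ns,sam} it concerns the top eigenvalue
of a Hamming ball, or of the corresponding tridiagonal matrix, and in
\cite{ll} the number of walks between two adjacent levels of the cube. The
estimate is then carried over to the code by Delsarte's inequalities or by
Fourier duality. Both stages are absent here. The expression comes from the
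identity $2ab=1-2\alpha$, and not even the orthogonality of characters is
used. Among these proofs, Samorodnitsky's \cite{sam} shares with ours the idea
of bounding $|C|$ by the dimension of a span of characters.

The longer arguments give more than \eqref{eq:first_lp}. Those of
\cite{mrrw,ll} exhibit a dual solution to Delsarte's LP, and that of \cite{ag}
also recovers and improves the second LP bound. Our argument bounds $A(n,d)$
directly, and we claim neither of these for it.

\end{document}
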